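# Sharp Quadratic Convergence Constants and Improved Iteration Bounds for the Mizuno–Todd–Ye Algorithm for Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye, Güler, Tapia and Zhang proved that the Mizuno–Todd–Ye algorithm, started near the central path of a strictly feasible linear program, has $O(\sqrt nL)$ iteration complexity and drives the duality gap $g_k$ to zero quadratically, with an unspecified constant. Under the same hypotheses we prove that $g_{k+1}\le 6ng_k^2/(\beta\Delta)$ for every $k$. Here $\beta\le1/4$ is the neighborhood radius, and $\Delta$ is the least objective error of a nonoptimal primal or dual vertex. The order $n$ is optimal. It becomes $\sqrt n$, again optimal, when the primal and dual solutions are unique. We also find the exact worst case of $\lim g_{k+1}/g_k^2$ in terms of $\beta$, $\Delta$ and the sizes of the optimal partition.

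The underlying estimate holds in every range of objective errors that contains no vertex. Up to a term doubly logarithmic in the accuracy, it replaces $L$ by the number of binary scales occupied by vertices. A variant lowers the coefficient of the condition-number term in the Monteiro–Tsuchiya bound for this algorithm from $n^{3.5}$ to $n^{2.5}$.

## 1. Introduction

We study the pair of linear programs

$$\text{(LP)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \text{(LD)}\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $1\le m<n$. A dual point is identified with its slack $s$. Two hypotheses will appear:

- **H0:** both problems have positive feasible points;
- **H1:** both problems have unique optimal solutions.

H0 is assumed throughout, and H1 only where it is mentioned.

Let $(x^*,s^*)$ be an optimal pair. The objective errors of feasible points $x$ and $s$ are $s^{*T}x$ and $x^{*T}s$, and their sum is the duality gap:

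$$g=x^Ts=s^{*T}x+x^{*T}s. \tag{1}$$

We call the objective error of a primal or dual vertex a *vertex level*. Let $\Delta$ be the least positive vertex level, with $\Delta=\infty$ if there is none.

Our subject is the predictor-corrector algorithm of Mizuno, Todd and Ye [9]. Write $g_k$ for its gaps. For $0<\varepsilon<g_0$, let $K(\varepsilon)$ be the first $k$ with $g_k\le\varepsilon$, and put $T=\log_2(g_0/\varepsilon)$. The closest earlier results are the following.

- Ye, Güler, Tapia and Zhang [14], and also Mehrotra [8], proved $g_{k+1}=O(g_k^2)$ under H0 alone. The bound $K=O(\sqrt n\,(T+1))$ of [9], usually written $O(\sqrt nL)$, remains valid. The quadratic constant in [14] depends on bounds for the large variables and on the conditioning of submatrices of $A$.
- Gonzaga and Tapia [6] showed that the iterates converge to the analytic center of the optimal set; see also [3].
- Monteiro and Tsuchiya [10], building on Vavasis and Ye [13], proved
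$$K=O\big(n^{3.5}\log(\bar\chi_A^*+n)+\min\{T,\ n^2\log(1+T)\}\big), \tag{2}$$
where $\bar\chi_A^*$ is the Dikin–Stewart–Todd condition number, optimized over column scalings. This is the best published bound of its kind that we know for this algorithm.
- For methods that use layered least-squares directions, Dadush et al. [4] obtained $O(n^{2.5}\log n\log(\bar\chi_A^*+n))$ iterations. Allamigeon et al. [2] obtained bounds in terms of straight line complexity and the lengths of shadow vertex paths.

We leave the algorithm unchanged and strengthen both the local and the global part of the main theorem of [14]. Our central result is that, with neighborhood radius $\beta\le1/4$,

$$g_{k+1}\le\frac{6n}{\beta}\Big(\ell+\frac{g_k^2}{r}\Big)\qquad\text{whenever }(\ell,r)\subset(0,\infty)\text{ contains no vertex level.}$$

The interval $(0,\Delta)$ gives quadratic convergence with a constant that involves no condition number of $A$ and has the optimal order in $n$. The other intervals show that the same acceleration occurs in every long stretch between vertex levels, which yields a new iteration bound. A second version of the argument improves the first term of (2) by a factor of order at least $n$.

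Some of the ingredients have a history. The second-best vertex is a familiar parameter in termination analysis, for example in [12]. The division of the central path into curved and straight stretches is due to [13], and a doubly logarithmic count on straight stretches appears in [10]. Circuit decompositions are used to study the central path in [5]. To our knowledge, the splitting estimate of Section 3 and the sharp constants of Section 5 are new.

Section 2 recalls the algorithm. Section 3 estimates the predictor direction, and Section 4 proves the main theorem. Section 5 determines the worst asymptotic constant, and Section 6 concludes.

## 2. The Predictor-Corrector Algorithm

Products, quotients and square roots of vectors are componentwise, $e$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm. For a positive feasible pair put $\mu=g/n$ and $w=xs/\mu$. Let $\mathcal N(\alpha)$ be the set of such pairs with $\|w-e\|\le\alpha$. The search directions solve

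$$s\,d_x+x\,d_s=\gamma\mu e-xs,\qquad d_x\in\ker A,\quad d_s\in\operatorname{im}A^T. \tag{3}$$

For $\gamma=0$ put $\delta=d_xd_s/\mu$. Then $e^T\delta=0$ and

$$(x+\theta d_x)(s+\theta d_s)=\mu\big((1-\theta)w+\theta^2\delta\big).$$

**Algorithm (Mizuno–Todd–Ye).** Fix $0<\beta\le1/4$ and $(x^0,s^0)\in\mathcal N(\beta)$. Iteration $k$ has two steps.

*Predictor.* Solve (3) at $(x^k,s^k)$ with $\gamma=0$. Let $\theta_k\le1$ be the largest number such that

$$\|(1-\theta)(w^k-e)+\theta^2\delta^k\|\le2\beta(1-\theta)\qquad\text{for }0\le\theta\le\theta_k. \tag{4}$$

Set $(\hat x^k,\hat s^k)=(x^k,s^k)+\theta_k(d_x^k,d_s^k)$. If $\theta_k=1$, then $\delta^k=0$ and this pair is optimal, and the algorithm stops with $g_{k+1}=0$.

*Corrector.* Otherwise solve (3) at $(\hat x^k,\hat s^k)$ with $\gamma=1$. A unit step gives $(x^{k+1},s^{k+1})$.

We use the following facts from [9]; see also [14, Section 2]. If $\theta_k<1$, then $(\hat x^k,\hat s^k)\in\mathcal N(2\beta)$ and $(x^{k+1},s^{k+1})\in\mathcal N(\beta)$. The corrector preserves the gap, and

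$$g_{k+1}=(1-\theta_k)g_k,\qquad \|\delta^k\|\le\tfrac{\sqrt2}{4}\,n. \tag{5}$$

If $\theta_k<1$, then (4) is an equality at $\theta_k$. The triangle inequality therefore gives the step-length estimate used in [14], which is trivial for $\theta_k=1$:

$$\beta(1-\theta_k)\le\theta_k^2\|\delta^k\|. \tag{6}$$

A positive diagonal scaling $(A,c,x,s)\mapsto(AD,Dc,D^{-1}x,Ds)$ commutes with the algorithm. It preserves $w^k$, $\delta^k$, $g_k$ and all vertex levels.

## 3. Technical Results

Fix any optimal pair $(x^*,s^*)$, and let $0\le\ell<r\le\infty$. We shall bound $\delta$ by writing each of $x$ and $s$ as a nearly optimal part plus a remote part of small weight.

A feasible $x$ is **$(\ell,r)$-split** if $x=x^-+x^+$ with $x^\pm\ge0$ and, for some $\lambda$,

$$s^{*T}x^-\le\ell,\qquad x^+\in\lambda x^*+\ker A,\qquad 0\le\lambda\le s^{*T}x/r.$$

Likewise, a feasible $s$ is $(\ell,r)$-split if $s=s^-+s^+$ with $s^\pm\ge0$ and, for some $\lambda'$,

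$$x^{*T}s^-\le\ell,\qquad s^+\in\lambda's^*+\operatorname{im}A^T,\qquad 0\le\lambda'\le x^{*T}s/r.$$

**Lemma 3.1.** *Let $(x,s)\in\mathcal N(\beta)$ have gap $g\le r/16$. If $x$ and $s$ are $(\ell,r)$-split, then $\|\delta\|\le6n(\ell/g+g/r)$.*

*Proof.* By (1), $\Lambda:=\lambda+\lambda'\le g/r\le1/16$. The vectors $x^+-\lambda x^*$ and $s^+-\lambda's^*$ are orthogonal. So are $x^--(1-\lambda)x^*$ and $s^--(1-\lambda')s^*$. Hence

$$(x^+)^Ts^+=\lambda's^{*T}x^++\lambda x^{*T}s^+\le\frac{2(s^{*T}x)(x^{*T}s)}{r}\le\frac{g^2}{2r},$$

$$(x^-)^Ts^-=(1-\lambda')s^{*T}x^-+(1-\lambda)x^{*T}s^-\le2\ell.$$

Put $p=x^+/x$ and $q=s^+/s$, which lie in $[0,1]^n$, and let

$$\rho=e-p-q=(e-p)(e-q)-pq.$$

Then $|\rho_j|\le1$. Dividing the two estimates by $\mu$ gives

$$\sum_jw_jp_jq_j\le\frac{ng}{2r},\qquad \sum_jw_j|\rho_j|\le E:=\frac{2n\ell}{g}+\frac{ng}{2r}. \tag{7}$$

Give $\mathbb R^n$ the inner product $\sum_jw_ja_ja_j'$, with norm $\|\cdot\|_w$. Since $3/4\le w_j\le5/4$,

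$$\|\rho\|_w^2\le E,\qquad \|\rho\|_w\le\sum_j\sqrt{w_j}\,|\rho_j|\le\sqrt{4/3}\,E. \tag{8}$$

The subspaces $\mathcal X=\{\xi/x:\xi\in\ker A\}$ and $\mathcal S=\{\sigma/s:\sigma\in\operatorname{im}A^T\}$ are orthogonal complements for this inner product. By (3), the components of $e$ in these subspaces are $u=-d_x/x$ and $v=-d_s/s$. Moreover, $\delta=wuv$.

We have $p-\lambda e\in\mathcal X$ and $q-\lambda'e\in\mathcal S$. Write $\rho=f+f'$ with $f\in\mathcal X$ and $f'\in\mathcal S$. Uniqueness of the decomposition of $(1-\Lambda)e$ shows that

$$(1-\Lambda)u=p-\lambda e+f,\qquad(1-\Lambda)v=q-\lambda'e+f'.$$

Consequently

$$(1-\Lambda)^2\delta=w(p-\lambda e)(q-\lambda'e)+w\big[(p-\lambda e)f'+(q-\lambda'e)f\big]+wff'.$$

We bound the three terms in turn. Since $|\lambda q_j+\lambda'p_j-\lambda\lambda'|\le\Lambda$ and $e^Tw=n$, the first has 1-norm at most $3ng/(2r)$, by (7). The entries of $p-\lambda e$ and $q-\lambda'e$ lie in $[-1,1]$, so by (8) the second has norm at most

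$$\sqrt{5/4}\,(\|f\|_w+\|f'\|_w)\le\sqrt{5/2}\,\|\rho\|_w\le2E.$$

The third has 1-norm at most $\frac12(\|f\|_w^2+\|f'\|_w^2)=\frac12\|\rho\|_w^2\le E/2$.

The three bounds add up to at most $5n(\ell/g+g/r)$. Finally, $5(16/15)^2<6$. ∎

We now give two ways of producing splittings.

**Lemma 3.2.** *If $(\ell,r)$ contains no vertex level, then every feasible $x$ and every feasible $s$ is $(\ell,r)$-split.*

*Proof.* Write $x$ as a convex combination of vertices plus a nonnegative vector of $\ker A$. Let $x^-$ be the sum of the terms whose vertices have level at most $\ell$. Let $\lambda$ be the total weight of the other vertices, and put $x^+=x-x^-$.

Then $x^\pm\ge0$, $s^{*T}x^-\le\ell$ and $x^+\in\lambda x^*+\ker A$. The other vertices have level at least $r$, so $\lambda\le s^{*T}x/r$. The same argument applies to $s$. ∎

An *elementary vector* of a subspace is a nonzero member with minimal support. Every member $\xi$ of a subspace of $\mathbb R^n$ is a sum of at most $n$ elementary vectors $z$ that *conform* to it, meaning that $z_j\ne0$ implies $z_j\xi_j>0$ [11].

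The *circuit imbalance* $\kappa$ is the largest ratio $|z_i/z_j|$ of nonzero entries of an elementary vector of $\ker A$. The subspace $\operatorname{im}A^T$ gives the same number. Its infimum $\kappa^*$ over positive column scalings satisfies $1\le\kappa^*\le\bar\chi_A^*$. These facts are in [4].

**Lemma 3.3.** *Let $r<\infty$, and suppose that no product $x_i^*s_j^*$ lies in $\big(\ell/(n^2\kappa),\ n\kappa r\big)$. If $(x,s)\in\mathcal N(\beta)$ has gap $g\le r/16$, then $x$ and $s$ are $(\ell,r)$-split.*

*Proof.* Decompose $x-x^*$ into at most $n$ conforming elementary vectors $z$. Each satisfies $z\ge-x^*$. Each also satisfies $s_j^*z_j\ge0$ for all $j$, because $s_j^*>0$ implies $x_j^*=0$. Call $z$ *remote* if

$$z\ge-\frac{s^{*T}z}{nr}\,x^*.$$

Suppose $z$ is not remote. Then some $i$ has $z_i<0$ and $x_i^*\,(s^{*T}z)<nr|z_i|$. Consider any $j$ with $s_j^*z_j>0$. From $|z_i|\le\kappa z_j$ we obtain $x_i^*s_j^*<n\kappa r$, so the hypothesis gives $x_i^*s_j^*\le\ell/(n^2\kappa)$. Therefore

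$$s_j^*z_j\le\kappa|z_i|s_j^*\le\kappa x_i^*s_j^*\le\ell/n^2.$$

Thus $s^{*T}z\le\ell/n$ for every $z$ that is not remote.

Now set

$$\lambda=\sum_{z\text{ remote}}\frac{s^{*T}z}{nr},\qquad x^+=\lambda x^*+\sum_{z\text{ remote}}z,\qquad x^-=x-x^+.$$

Then $x^+\ge0$, $s^{*T}x^-\le\ell$, and $0\le\lambda\le s^{*T}x/(nr)\le1/(16n)$.

It remains to check that $x^-\ge0$. If $x_j\ge x_j^*$, all $z_j$ are nonnegative and $x_j^-\ge(1-\lambda)x_j^*\ge0$. Otherwise all $z_j$ are nonpositive and $x_j^+\le\lambda x_j^*$. Since $x_j^*s_j\le n\mu$ and $x_js_j\ge3\mu/4$, we have $x_j^*\le4nx_j/3$, and hence $x_j^+\le x_j$.

The proof for $s$ is symmetric. ∎

Call $(\ell,r)$ **clear** if it contains no vertex level, or if $r<\infty$ and no product $x_i^*s_j^*$ lies in $\big(\ell/(n^2\kappa),\ n\kappa r\big)$.

**Theorem 3.1.** *If $(\ell,r)$ is clear, then at every iteration*

$$\|\delta^k\|\le6n\Big(\frac{\ell}{g_k}+\frac{g_k}{r}\Big)\qquad\text{and}\qquad g_{k+1}\le\frac{6n}{\beta}\Big(\ell+\frac{g_k^2}{r}\Big). \tag{9}$$

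*Proof.* If $g_k>r/16$, the first inequality follows from (5), since $\sqrt2/4<6/16$. Otherwise it follows from Lemmas 3.1–3.3. The second inequality follows from the first, because (5) and (6) give $g_{k+1}\le g_k\|\delta^k\|/\beta$. ∎

## 4. Quadratic Convergence with an Explicit Constant

In this section the constants hidden in $O(\cdot)$ depend only on $\beta$. We first count the iterates in an interval.

**Lemma 4.1.** *An interval $[t,2t]$ with $t>0$ contains $O(\sqrt n)$ of the gaps $g_k$. If $(\ell,r)$ is clear and $0<\ell<r<\infty$, then $[\ell,r]$ contains $O\big(\sqrt n+\log(1+\log_2(r/\ell))\big)$ of them.*

*Proof.* Suppose $\|\delta^k\|/\beta\le d$. By (6), $(1-\theta_k)^2\le\theta_k^2d$, so $g_k\ge(1+d^{-1/2})g_{k+1}$. If $j$ such indices have their gaps in $[t,2t]$, then $(1+d^{-1/2})^{j-1}\le2$. Bernoulli's inequality gives

$$j\le1+\sqrt d. \tag{10}$$

Taking $d=n/\beta$, as (5) permits, proves the first claim.

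For the second claim put $C=6n/\beta$. For $g_k\in[\ell,r]$ let $a_k=\max\{\ell/g_k,\ g_k/r\}\le1$.

The indices with $2^{-i-1}<a_k\le2^{-i}$ have their gaps in two intervals of the form $[t,2t]$. By (9), we may apply (10) to them with $d=2C\,2^{-i}$. Summing over $0\le i\le\log_2(4C)$ shows that $O(\sqrt C)$ indices have $a_k>1/(4C)$.

The remaining indices are consecutive and satisfy $4C\ell\le g_k\le r/(4C)$. If $k$ and $k+1$ are both among them, (9) gives

$$g_{k+1}\le g_{k+1}/4+Cg_k^2/r.$$

Hence the numbers $\eta_k=2Cg_k/r$ satisfy $\eta_{k+1}\le\eta_k^2$. They lie in $[\ell/r,\ 1/2]$. If there are any such indices, there are therefore at most $1+\log_2\log_2(r/\ell)$. ∎

Let $J$ be the least number of intervals $[t,2t]$ needed to cover the vertex levels in $[\varepsilon,g_0]$. It is at most $\lceil T\rceil$, and at most the number of distinct vertex levels.

**Theorem 4.1.** *Assume H0, $0<\beta\le1/4$ and $(x^0,s^0)\in\mathcal N(\beta)$. Then the following hold.*

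*(i) At every iteration,*
$$1-\theta_k\le\frac{6n}{\beta\Delta}\,g_k,\qquad g_{k+1}\le\frac{6n}{\beta\Delta}\,g_k^2.$$
*More generally, (9) holds for every interval $(\ell,r)$ without a vertex level.*

*(ii)*
$$K(\varepsilon)=O\Big((J+1)\Big[\sqrt n+\log\Big(1+\frac{T}{J+1}\Big)\Big]\Big).$$

*(iii) With $P=m(n-m)$,*
$$K(\varepsilon)=O\Big(\sqrt n\,P\log(n\kappa^*)+P\log\Big(1+\frac TP\Big)\Big).$$

*Proof.* Part (i) is Theorem 3.1, applied in particular to $(0,\Delta)$.

For the other parts, note that $K(\varepsilon)$ is the number of gaps in $(\varepsilon,g_0]$. Suppose that, after $I$ closed intervals are deleted from $[\varepsilon,g_0]$, every remaining component has a clear interior. There are at most $I+1$ components, and their values of $\log_2(r/\ell)$ sum to at most $T$. By Lemma 4.1 and concavity of the logarithm, the number of gaps in these components is

$$O\Big((I+1)\Big[\sqrt n+\log\Big(1+\frac T{I+1}\Big)\Big]\Big). \tag{11}$$

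For (ii), delete the $J$ covering intervals. They contain $O(J\sqrt n)$ gaps, and (11) counts the rest.

For (iii), scale the columns so that $\kappa\le2\kappa^*$, and choose $x^*$ and $s^*$ to be vertices. They have at most $m$ and $n-m$ positive entries, respectively. Hence there are at most $P$ positive products $\pi=x_i^*s_j^*$. For each of them delete $[\pi/(n\kappa),\ n^2\kappa\pi]$, which contains $O(\sqrt n\log(n\kappa))$ gaps by Lemma 4.1.

If $(\ell,r)$ is the interior of a remaining component, every product satisfies $\pi\le\ell/(n^2\kappa)$ or $\pi\ge n\kappa r$. Thus $(\ell,r)$ is clear. The expression in (11) is increasing in $I$, and $I\le P$, which completes the proof. ∎

Since $J\le\lceil T\rceil$, part (ii) contains the bound $O(\sqrt n\,(T+1))$. Parts (i) and (ii) therefore imply the main theorem of [14].

In part (iii), the first term is $O(n^{2.5}\log(\bar\chi_A^*+n))$ and the second is $O(\min\{T,\ n^2\log(1+T)\})$. This improves (2).

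Part (i) is particularly simple when all vertex objective values are integers, as happens for totally unimodular $A$ and integral $b,c$. Then $\Delta\ge1$, and $\beta=1/4$ gives $g_{k+1}\le24ng_k^2$ whatever the size of the data.

## 5. The Exact Worst-Case Constant

Let $(B,N)$ be the optimal partition. Every optimal pair has $x_N=0$ and $s_B=0$, and we now take $(x^*,s^*)$ with $x_B^*>0$ and $s_N^*>0$.

If $B$ or $N$ is empty, one feasible set is a cone and the other consists of optimal points. Then $\Delta=\infty$, and the algorithm stops after one step. We exclude this case and put

$$n_B=|B|,\qquad n_N=|N|,\qquad\nu=n_Bn_N/n,$$

$$U=\{\sigma_B:\sigma\in\operatorname{im}A^T\},\qquad V=\{\xi_N:\xi\in\ker A\}.$$

For a feasible pair write $\zeta=(x_B,s_N)$ and, if $\mu>0$, $\omega=(s_B,x_N)/\mu$. Then $\zeta\omega=w$ and $\omega\in U\times V$. The vectors $\zeta$ of two optimal pairs differ by an element of $(U\times V)^\perp$.

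On the pairs in $\mathcal N(2\beta)$ with $g\le g_0$, both $\zeta$ and $\omega$ stay in a compact subset of the positive orthant (compare [7]). Indeed, $(s^0)^Tx+(x^0)^Ts=g+g_0$ bounds $\zeta$, relation (1) bounds $\omega$, and $\zeta\omega\ge e/2$.

We also use the estimate [14, Lemma 3.2 and Theorem 3.1] that the predictor directions satisfy

$$\|d_x^k\|+\|d_s^k\|=O(\mu_k), \tag{12}$$

with a constant that depends on the problem but not on $k$.

The next lemma is essentially the theorem of Gonzaga and Tapia [6]. We include a proof that covers all $\beta\le1/4$.

**Lemma 5.1.** *If the algorithm does not stop, then $w^k\to e$, and the iterates converge to the unique optimal pair with $\zeta>0$ and $e/\zeta\in U\times V$.*

*Proof.* By Theorem 4.1, $g_k\to0$. Let $\eta=\limsup\|w^k-e\|$. Choose a subsequence along which $\|w^{k+1}-e\|\to\eta$ and

$$(\zeta^k,\omega^k,\hat\omega^k,\zeta^{k+1},\omega^{k+1})\to(\zeta,\omega,\hat\omega,\zeta',\omega').$$

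By (12), $\hat\zeta^k\to\zeta$. Put $\hat w=\zeta\hat\omega$, so that $\|\hat w-e\|\le1/2$. The corrector equation, divided by $\mu_{k+1}$, has the limit

$$\hat\omega(\zeta'-\zeta)+\zeta(\omega'-\hat\omega)=e-\hat w.$$

Let $d=\sqrt{\hat\omega/\zeta}$, $f=d(\zeta'-\zeta)$ and $f'=(\omega'-\hat\omega)/d$. The equation can be written in two ways:

$$f+f'=\frac{e-\hat w}{\sqrt{\hat w}},\qquad f+\frac{\omega'-\omega}{d}=\frac{e-\zeta\omega}{\sqrt{\hat w}}.$$

Both left sides are orthogonal sums, because $\zeta'-\zeta\perp U\times V$. Hence $\|f'\|\le1/\sqrt2$ and $\|f\|\le\sqrt2\,\eta$.

Now $\zeta'\omega'-e=ff'$, and the entries of this vector sum to zero. Therefore

$$\eta=\|ff'\|\le\|ff'\|_1/\sqrt2\le\|f\|\,\|f'\|/\sqrt2\le\eta/\sqrt2,$$

so $\eta=0$.

Every limit point of the iterates thus has $e/\zeta=\omega\in U\times V$. Two optimal pairs with this property satisfy $(\zeta-\tilde\zeta)^T(e/\zeta-e/\tilde\zeta)=0$, which forces $\zeta=\tilde\zeta$. ∎

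From now on scale the columns so that $x^*=(e,0)$ and $s^*=(0,e)$. For $p\in U$ and $q\in V$, choose $\sigma\in\operatorname{im}A^T$ with $\sigma_B=p$ and $\xi\in\ker A$ with $\xi_N=q$. Define

$$\varphi(p,q)=p^T\xi_B=-\sigma_N^Tq.$$

The two expressions agree because $\sigma^T\xi=0$. Hence $\varphi$ is a well-defined bilinear form on $U\times V$.

**Lemma 5.2.** *If $p\in U$ and $q\in V$ are nonnegative, then $|\varphi(p,q)|\le(e^Tp)(e^Tq)/\Delta$.*

*Proof.* For small $\tau>0$, the point $x=x^*+\tau\xi$ is feasible and has objective error $\tau e^Tq$. By Lemma 3.2 it is $(0,\Delta)$-split. Then $x_N^-=0$, so the vector $x^+-\lambda x^*\in\ker A$ has $N$-part $\tau q$. It follows that

$$\tau\varphi(p,q)=p^T(x_B^+-\lambda e)\ge-\lambda e^Tp\ge-\tau(e^Tp)(e^Tq)/\Delta.$$

Splitting $s^*+\tau\sigma$ gives the upper bound in the same way. ∎

**Theorem 5.1.** *Assume the hypotheses of Theorem 4.1, with $B$ and $N$ nonempty.*

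*(i) If the algorithm does not stop, then $Q=\lim g_{k+1}/g_k^2$ exists and*
$$Q\le\frac{\max\{\sqrt\nu,\ \nu/\sqrt2\}}{2\beta\Delta}.$$
*Moreover, $Q>0$ unless the central path is a half-line.*

*(ii) Under H1, $g_{k+1}\le4\sqrt n\,g_k^2/(\beta\Delta)$ at every iteration. If the algorithm does not stop, then $Q\le\sqrt\nu/(2\beta\Delta)$.*

*(iii) For all $n_B,n_N\ge1$ and $0<\Delta<\infty$, each of the two bounds on $Q$ is attained by some problem (satisfying H1 in the second case), from every starting pair in $\mathcal N(\beta)$.*

*Proof of (i).* Take $(x^*,s^*)$ to be the limit from Lemma 5.1. After scaling, $\zeta^k\to e$, $\omega^k\to e$ and $e\in U\times V$. Define $h\in U$ and $h'\in V$ by

$$\varphi(p,e)=p^Th\quad(p\in U),\qquad\varphi(e,q)=q^Th'\quad(q\in V).$$

We first compute $Q$. Limits of affine-scaling directions of this kind go back to [1].

By (12), the vectors $(\xi^k,\sigma^k)=-(d_x^k,d_s^k)/\mu_k$ are bounded. Let $(\xi,\sigma)$ be a limit point. From $s^k\xi^k+x^k\sigma^k=w^k$ we get $\xi_N=e$ and $\sigma_B=e$. Also,

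$$(s^k+d_s^k)_B=\mu_k^2\,\omega_B^k\xi_B^k/\zeta_B^k$$

belongs to $U$, so $\xi_B\in U$. Since $p^T\xi_B=\varphi(p,e)$ for all $p\in U$, we conclude that $\xi_B=h$. Symmetrically, $\sigma_N=-h'$. Thus $\delta^k/\mu_k=\xi^k\sigma^k\to(h,-h')$.

Equality holds in (4) at $\theta_k$, while $\theta_k\to1$ and $w^k\to e$. Hence $\|\delta^k\|/(1-\theta_k)\to2\beta$, and

$$Q=\lim\frac{1-\theta_k}{n\mu_k}=\frac{\|(h,h')\|}{2\beta n}. \tag{13}$$

If $Q=0$, then $(0,e)\in\ker A$ and $(e,0)\in\operatorname{im}A^T$. The central path is then the half-line $x=(e,\mu e)$, $s=(\mu e,e)$.

We now bound (13). Put $\varphi_0=\varphi(e,e)$ and write

$$h=\frac{\varphi_0}{n_B}e+h_0,\qquad h'=\frac{\varphi_0}{n_N}e+h_0'.$$

The vectors $h_0\in U$ and $h_0'\in V$ have zero sum, so

$$\|(h,h')\|^2=\varphi_0^2/\nu+\|h_0\|^2+\|h_0'\|^2. \tag{14}$$

If $h_0\ne0$, let $a_+>0$ be its largest entry and $-a_-<0$ its smallest. Let $Y$ be the random variable with mean zero and values $-1/a_+$ and $1/a_-$. Then $e+Yh_0\ge0$ and

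$$\mathbb E Y^2=\frac1{a_+a_-}\ge\frac2{\|h_0\|^2}.$$

If $h_0=0$, put $Y=0$. Define $Y'$ from $h_0'$ in the same way, independently of $Y$. By Lemma 5.2, the quantity

$$\varphi(e+Yh_0,\ e+Y'h_0')=\varphi_0+Y\|h_0\|^2+Y'\|h_0'\|^2+YY'\varphi(h_0,h_0')$$

has absolute value at most $n_Bn_N/\Delta=n\nu/\Delta$. The variables $1,Y,Y',YY'$ are pairwise orthogonal. Taking second moments gives

$$\varphi_0^2+2\|h_0\|^2+2\|h_0'\|^2\le(n\nu/\Delta)^2.$$

By (14), $\|(h,h')\|^2\le\max\{1/\nu,\ 1/2\}\,(n\nu/\Delta)^2$. Substitution in (13) proves (i).

*Proof of (ii).* A nonzero vector orthogonal to $U$ or to $V$ would give a second optimal solution. Under H1 we therefore have $U=\mathbb R^B$ and $V=\mathbb R^N$. Write $\varphi(p,q)=p^TMq$. Lemma 5.2 gives $|M_{ij}|\le1/\Delta$. Hence $|h_i|\le n_N/\Delta$ and $|h_j'|\le n_B/\Delta$, and (13) yields the bound on $Q$.

For the bound at iteration $k$, drop the index and let $t=g/\Delta$. The claim is trivial for $t>1/4$, so assume $t\le1/4$.

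Vectors of $\ker A$ satisfy $\xi_B=M\xi_N$, and vectors of $\operatorname{im}A^T$ satisfy $\sigma_N=-M^T\sigma_B$. Since $e^Tx_N+e^Ts_B=g$, all entries of $x_B=e+Mx_N$ and $s_N=e-M^Ts_B$ are at least $1-t$.

Let $u=-d_x/x$ and $v=-d_s/s$, and put $\tau=\max\{\|u_B\|_\infty,\|v_N\|_\infty\}$. The relations

$$x_Bu_B=M(x_Nu_N),\qquad s_Nv_N=-M^T(s_Bv_B),\qquad u+v=e$$

give $\tau\le t(1+\tau)/(1-t)$. Thus $\tau\le2t\le1/2$, and $|\delta_j|\le\frac54\tau(1+\tau)\le4t$. Now apply (5) and (6).

*Proof of (iii).* In both examples below we minimize $e^Tx_N$ over $x\ge0$. Both satisfy H0, and $x^*=(e,0)$, $s^*=(0,e)$ is an optimal pair.

*Example 1.* The constraints are

$$x_B+(e^Tx_N/\Delta)\,e=e.$$

The primal feasible set is a simplex with vertex levels $0$ and $\Delta$. The dual feasible set is given by $s_B\ge0$ and $s_N=(1+e^Ts_B/\Delta)e$, and its only vertex is $s^*$. Thus H1 holds and the least positive level is $\Delta$.

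Here $\varphi(p,q)=-(e^Tp)(e^Tq)/\Delta$, so (13) gives $Q=\sqrt\nu/(2\beta\Delta)$. This attains (ii), and it attains (i) when $\nu\le2$.

*Example 2.* Let $\nu>2$, so that $n_B\ge3$, and let $f=(1,-1,0,\dots,0)\in\mathbb R^B$. The constraints are

$$e^Tx_B=n_B,\qquad f^Tx_B-(n_B/\Delta)\,e^Tx_N=0.$$

A primal vertex has at most two positive entries. A nonoptimal one must therefore have $x_1=n_B$ and level $\Delta$.

Dual feasibility means $-y_1\ge|y_2|$ and $y_2\ge-\Delta/n_B$. The dual vertices are $y=0$ and $y=-(\Delta/n_B)(1,1)$, with levels $0$ and $\Delta$.

We have $U=\operatorname{span}\{e,f\}$ and $V=\mathbb R^N$, so $(x^*,s^*)$ is the pair of Lemma 5.1. Also

$$\varphi(p,q)=\frac{n_B}{2\Delta}(p^Tf)(e^Tq),\qquad h=\frac{n_Bn_N}{2\Delta}f,\qquad h'=0.$$

By (13), $Q=(\nu/\sqrt2)/(2\beta\Delta)$.

It remains to check that the algorithm never stops on these examples. If it stopped, then $d_xd_s=0$ and $(x+d_x,s+d_s)$ would be optimal. Then $(d_s)_B=-s_B<0$, so $(d_x)_B=0$. In both examples $x_B$ determines the objective value $e^Tx_N$. The positive point $x$ would thus be optimal, a contradiction. ∎

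A balanced partition has $\nu\ge2n/9$. By part (iii), the factors $6n$ in Theorem 4.1(i) and $4\sqrt n$ in Theorem 5.1(ii) can therefore be improved by at most absolute constant factors. For even $n\ge8$, the largest possible value of $Q$ is exactly $n/(8\sqrt2\,\beta\Delta)$.

Example 1 also shows that the dual vertices alone do not control the constant. By symmetry, neither do the primal vertices.

As in [14], the largest step can be replaced by an explicit one.

**Corollary 5.1.** *Suppose the algorithm uses $\theta_k=2/\big(1+\sqrt{1+4\|\delta^k\|/\beta}\big)$. Then Theorem 4.1 holds unchanged. Theorem 5.1 holds with $2\beta$ replaced by $\beta$ in the bounds on $Q$.*

*Proof.* This step satisfies (6) with equality, and hence satisfies (4). Apart from (6), maximality of the step was used only to obtain (13). There we now have $\|\delta^k\|/(1-\theta_k)\to\beta$. ∎

## 6. Summary and Concluding Remarks

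Ye, Güler, Tapia and Zhang showed that degeneracy does not destroy the quadratic convergence of the Mizuno–Todd–Ye algorithm. Under their hypotheses we have determined what it costs. The worst-case constant has order $\sqrt n/(\beta\Delta)$ when the solutions are unique and order $n/(\beta\Delta)$ in general, however badly $A$ is conditioned.

The same estimate gives two iteration bounds, one in terms of the scales occupied by vertices and one in terms of the circuit imbalance. We do not claim that these two bounds are tight. When vertices occupy every scale, Theorem 4.1(ii) reduces to the classical bound. All results assume exact arithmetic.

Lemma 3.1 needs only the existence of splittings, and vertices and circuits are just two sources of them. It would be interesting to find a source that ignores vertices with little influence on the central path.

## References

[1] I. Adler and R. D. C. Monteiro, Limiting behavior of the affine scaling continuous trajectories for linear programming problems, *Math. Programming* 50 (1991).

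[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, Interior point methods are not worse than Simplex, arXiv:2206.08810.

[3] J. F. Bonnans and C. C. Gonzaga, Convergence of interior point algorithms for the monotone linear complementarity problem, *Math. Oper. Res.* 21 (1996).

[4] D. Dadush, S. Huiberts, B. Natura and L. A. Végh, A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix, *Math. Programming* 204 (2024).

[5] D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. A. Végh, A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column, *Proc. STOC* (2024).

[6] C. C. Gonzaga and R. A. Tapia, On the convergence of the Mizuno–Todd–Ye algorithm to the analytic center of the solution set, *SIAM J. Optim.* 7 (1997).

[7] O. Güler and Y. Ye, Convergence behavior of interior-point algorithms, *Math. Programming* 60 (1993).

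[8] S. Mehrotra, Quadratic convergence in a primal-dual method, *Math. Oper. Res.* 18 (1993).

[9] S. Mizuno, M. J. Todd and Y. Ye, On adaptive-step primal-dual interior-point algorithms for linear programming, *Math. Oper. Res.* 18 (1993).

[10] R. D. C. Monteiro and T. Tsuchiya, A new iteration-complexity bound for the MTY predictor-corrector algorithm, *SIAM J. Optim.* 15 (2004/05).

[11] R. T. Rockafellar, The elementary vectors of a subspace of $R^N$, in *Combinatorial Mathematics and Its Applications*, Univ. of North Carolina Press (1969).

[12] D. A. Spielman and S.-H. Teng, Smoothed analysis of termination of linear programming algorithms, *Math. Programming* 97 (2003).

[13] S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Math. Programming* 74 (1996).

[14] Y. Ye, O. Güler, R. A. Tapia and Y. Zhang, A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming, *Math. Programming* 59 (1993).
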